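# Pointwise Differentiation of Integrated Lévy Processes from Noisy Data

Claude

*Autonomous unpublished manuscript*

We recover $f^{(k)}(t)$ at an interior point $t$ from $n$ function values corrupted by Gaussian noise of fixed variance. Here $f$ is the $r$-fold integral of a pure jump Lévy process with bounded jumps, whose small jumps obey two-sided bounds of index $\beta\in[0,2)$. We determine the minimal errors of nonlinear adaptive methods up to a logarithmic factor, and their exact order for all but finitely many $\beta$. For $k\ge1$ they are of smaller order than for integrated Brownian motion, which has the same covariance up to a factor. As $\beta$ decreases, the exponent may pass through several phases, which are governed by rare clusters of $1,2,3,\dots$ jumps. Stopping rules improve the exponent precisely in these phases. The analysis combines a Bernstein inequality for splines with few knots with a multiscale count of jumps.

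## 1. INTRODUCTION

Two random functions with the same mean and covariance look alike to every linear method. Are they equally hard to differentiate when all methods are admitted? If not, which feature of the distribution determines the error, and does sequential sampling pay?

Let $r\ge1$, $0\le k\le r$, and $0<t<1$. We approximate $f^{(k)}(t)$ from data $f(t_i)+\varepsilon_i$ with $t_i\in[0,1]$, where repetitions are allowed. The $\varepsilon_i$ are independent of each other and of $f$, and normal with mean zero and fixed variance $\sigma^2>0$. Errors are taken in the root mean square sense with respect to $f$ and the noise. We put $q=\sigma/\sqrt n$ and $a=r-k$.

For the covariance of the $r$-fold integrated Brownian motion, Ritter [9, Theorem 1 and Remark 4] shows that the best linear methods based on $n$ values have errors of order
$$q^{1-k/(r+1/2)}.\tag{1}$$
If $f$ is Gaussian, then nonlinear methods, adaptive sampling points, and stopping rules do not change this order, see [9, Remark 7] and Plaskota [8].

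We replace the Brownian motion by a pure jump Lévy process. Let $\Pi$ be a Poisson process on $[0,1]\times(\mathbb R\setminus\{0\})$ with intensity $ds\,\nu(dx)$. Let $X(s)$ be the compensated sum of the jumps $x$ up to time $s$, see [10], and put
$$f(s)=\frac1{(r-1)!}\int_0^s(s-v)^{r-1}X(v)\,dv .$$
We assume, for some $0\le\beta<2$ and $\gamma_1,\gamma_2,x_0>0$, that
$$\nu\text{ has bounded support},\qquad \nu(\{|x|>u\})\le\gamma_1u^{-\beta}\quad\text{for } u>0,\tag{2}$$
and that on $(0,x_0)$
$$\nu(dx)\ge\gamma_2\,x^{-1-\beta}dx\quad\text{if }\beta>0,\qquad \nu(dx)\ge\gamma_2\,dx\quad\text{if }\beta=0.\tag{3}$$
Truncated stable processes are examples with $\beta>0$. If $\beta=0$ then $f$ is, up to a known polynomial, a spline of degree $r$ with Poisson knots. In every case the covariance is a multiple of that of the integrated Brownian motion, so (1) remains the optimal order for linear methods.

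We admit every measurable function of the data as an approximation. Let $e^{\rm non}(n)$ be the minimal error for $n$ points fixed in advance, and let $e^{\rm ad}(n)$ be the minimal error if each of the $n$ points may depend on the previous data. In the definition of $e^{\rm var}(n)$ we also permit a stopping rule with at most $n$ observations on the average, cf. Wasilkowski [12].

For integers $1\le J\le r/2+1$ let
$$d_J=\min(2J-1,r),\qquad \mu_J=\beta J+\frac{2a+J}{d_J},\qquad \mu=\min_J\mu_J .\tag{4}$$
We show that $e^{\rm non}(n)$ and $e^{\rm ad}(n)$ are of order $q^\alpha$, up to a logarithmic factor, where
$$\alpha=\frac{a\beta+\min(1,\mu/2)}{1+r\beta}.\tag{5}$$
Apart from finitely many $\beta$ we find the exact order, which is $q^\alpha$ or $(q\sqrt{\ln n})^\alpha$. The second alternative arises only for even $r$.

If $\mu\ge2$ then $\alpha=1-k/(r+1/\beta)$, which is (1) with $1/2$ replaced by $1/\beta$. If $\mu<2$ this natural guess fails. The error is then caused by the rare event that $J$ large jumps cluster around $t$, where $J$ is a minimizer in (4). Stopping rules improve the exponent if and only if $\mu<2$.

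Bayes estimators for processes driven by Lévy noise are derived, and compared numerically with regularization methods, by Amini, Kamilov, Bostan, and Unser [1]. Fageot, Unser, and Ward [4] relate the index $\beta$ to $n$-term approximation without noise. Shen, Han, and Han [11] determine the worst case risk for recovering a free knot spline in the discrete $L_2$-norm. We are not aware of earlier optimal rates of nonlinear differentiation for the processes considered here.

Our lower bounds use two known ideas. Matching the moments of two clusters of $J$ points produces the exponent $2J-1$ in mixture estimation and in super-resolution, see Heinrich and Kahn [5] and Batenkov, Goldman, and Yomdin [2]. Comparing hypotheses of very unequal weight produces logarithms in adaptive estimation, see Lepskii [7] and Brown and Low [3]. The main work lies in the upper bound, where the jumps may be infinite in number, of either sign, and clustered on many scales at once.

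## 2. THE CONDITIONAL MEAN FOR MULTISCALE SAMPLING POINTS

In this section we fix the sampling points and estimate the error of the conditional mean. Only (2) is used. Note that (2) stays valid if $\beta$ is increased.

We write $\lesssim$ and $\asymp$ for estimates up to positive constants. These constants, also denoted by $\gamma$, may depend on $r,k,t,\sigma,\nu$ and on auxiliary exponents. They do not depend on $n$ or on the parameter $u$ below, which is assumed to be sufficiently small.

We begin with a Bernstein inequality that needs no separation of the knots. Let $K=2(r+1)(r+2)$ and $G=\{i/K: i=-K,\dots,K\}$.

**LEMMA 1.** *Let $\varphi$ be a spline of degree $r$ on $[-1,1]$ with at most $L$ simple knots, where $1\le L\le r+1$. Then*
$$\|\varphi^{(i)}\|_{L_\infty[-1/2,1/2]}\lesssim\max_G|\varphi|,\qquad 0\le i\le r+1-L.$$

*Proof.* Assume $\max_G|\varphi|\le1$. Split $G\cap(1/2,1]$ into $r+2$ blocks of $r+1$ consecutive points. The convex hull of one block contains no knot, so the corresponding polynomial piece $P_+$ of $\varphi$ has bounded coefficients. In the same way we find a block in $[-1,-1/2)$ with a bounded piece $P_-$.

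Let $\xi_1,\dots,\xi_{L'}$ be the knots between these blocks. There is a functional $\Phi(g)=\sum_jc_jg(\xi_j)$ such that $\varphi(x)=P_-(x)+\Phi((x-\cdot)_+^r)$ for $|x|\le1/2$, and $P_+(x)-P_-(x)=\Phi((x-\cdot)^r)$ for all $x$. Hence $\Phi$ is bounded on the monomials of degree at most $r$. Newton's formula gives
$$\Phi(g)=\sum_{j=1}^{L'}\Phi\big((\cdot-\xi_1)\cdots(\cdot-\xi_{j-1})\big)\cdot[\xi_1,\dots,\xi_j]g,$$
and the coefficients are bounded because $j-1\le r$. For $g=(x-\cdot)_+^{r-i}$ the divided differences are bounded as well, because $j-1\le L-1\le r-i$. ∎

Fix $\kappa\ge1$ with $|\kappa-r|<1$, and put
$$h=\min(t,1-t)\,u^\beta,\qquad \ell=\ln(1/u),\qquad \delta_j=h2^{-j},\qquad \eta_j=u2^{\kappa j}\delta_j^r.\tag{6}$$
Let $I_j=[t-\delta_j,t+\delta_j]$ and $G_j=t+\delta_jG$. Choose $B\ge1$ such that $\nu$ is supported in $[-B,B]$, and let $j^*$ be the least integer with $u2^{\kappa j^*}\ge B$.

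For $j=0,\dots,j^*$ we observe $f$ repeatedly at each point of $G_j$. The number of repetitions is $\lceil(j+1)\sigma^2/\eta_j^2\rceil$ if $\kappa>r$ and $\lceil\ell\sigma^2/\eta_j^2\rceil$ otherwise. Since $\eta_j=uh^r2^{(\kappa-r)j}$, the total number of observations is of order
$$u^{-2(1+r\beta)}\ \ (\kappa>r),\qquad \ell^2u^{-2(1+r\beta)}\ \ (\kappa=r),\qquad \ell\,u^{-2r(\beta+1/\kappa)}\ \ (\kappa<r).\tag{7}$$

The noise and the small jumps are controlled by one random variable. Let $\bar\varepsilon_{j,s}$ be the mean noise of the level $j$ observations at $s\in G_j$. Let $X_v$ be the compensated sum of the jumps of modulus at most $v$. Define
$$\rho=1+\max_{j\le j^*,\,s\in G_j}\frac{|\bar\varepsilon_{j,s}|}{\eta_j}+\sup_{v\in\{u,2u,4u,\dots\}}\ \sup_{s\in I_0}\frac{|X_v(s)-X_v(t-h)|}{v}.$$

**LEMMA 2.** *Let $\theta>0$. If $\kappa>r$ then $E\rho^\theta\lesssim1$. If $\kappa=r$ then $\mathbb P(\rho>\gamma\ell)\lesssim u^\theta$ for some $\gamma$. If $\kappa<r$ and (2) also holds with an exponent $\beta_0<\beta$, then $\mathbb P(\rho>\gamma)\lesssim u^\theta$ for some $\gamma$.*

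*Proof.* The martingale $(X_v(s)-X_v(t-h))/v$ on $I_0$ has jumps of modulus at most one and final variance $V_v=2hv^{-2}\int_{|x|\le v}x^2\,\nu(dx)$. By (2),
$$V=\sum_vV_v\lesssim h\int\min(1,x^2/u^2)\,\nu(dx)\lesssim hu^{-\beta}\lesssim1 .$$
In the third case we even have $V\lesssim u^{\beta-\beta_0}$.

For $\lambda>0$ the Laplace transform of the final value at $\pm\lambda$ is at most $\exp(V_ve^\lambda)$. By Doob's inequality, the modulus of the martingale exceeds $x$ somewhere on $I_0$ with probability at most $2(eV_v/x)^x$. Thus the last term of $\rho$ exceeds $x\ge1$ with probability at most $2(eV/x)^x$, which suffices in all three cases.

If $\kappa>r$ then $\bar\varepsilon_{j,s}/\eta_j$ has variance at most $1/(j+1)$. For $\theta>2$ the $\theta$th moment of the maximum is therefore $\lesssim\sum_j(j+1)^{-\theta/2}\lesssim1$. If $\kappa\le r$ we have $O(\ell)$ normal variables of variance at most $1/\ell$. The maximum then exceeds $\gamma$ with probability $\lesssim\ell u^{\gamma^2/2}$. ∎

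Let $Y$ denote the data and $S=E(f^{(k)}(t)\mid Y)$. Given $Y$, draw two independent samples from the conditional distribution of $(\Pi,\varepsilon)$. We denote the associated objects by $\Pi_i,f_i,\rho_i$, $i=1,2$. Each sample has the original distribution, and both produce the data $Y$. With $\Delta=f_1^{(k)}(t)-f_2^{(k)}(t)$ we have
$$E\big((f^{(k)}(t)-S)^2\mid Y\big)=\tfrac12E(\Delta^2\mid Y).\tag{8}$$

To bound $\Delta$ we count jumps above a growing threshold in shrinking intervals. Put
$$m=\lceil\kappa\rceil+1,\qquad b_L=\min(L-1,\kappa),$$
and $y_0=0$. Given $y_j$, let
$$u_j=u2^{\lceil y_j\rceil},\qquad Q_j=I_j\times\{|x|>u_j\},\qquad L_j=\min\big(m,\ \Pi_1(Q_j)+\Pi_2(Q_j)\big).$$
If $L_j\le1$, stop and put $T=j$. Otherwise continue with $y_{j+1}=y_j+b_{L_j}$. The sets $Q_j$ and the numbers $L_j$ are nonincreasing. The recursion stops because $u_j$ at least doubles in each step.

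**LEMMA 3.** *Almost surely, $|\Delta|\lesssim(\rho_1+\rho_2)\max_{j\le T}u_j\delta_j^a$.*

*Proof.* Put $g=f_1-f_2$, $\bar\rho=\rho_1+\rho_2$, and $H=\max_{j\le T}u_j\delta_j^a$. We may assume that no jump occurs at $t$.

Take the difference of the two processes $X_{u_j}$, subtract its value at $t$, and integrate $r$ times from $t$. The resulting function $w_j$ satisfies $|w_j(s)|\le2\bar\rho u_j|s-t|^r$ on $I_j$ and $w_j^{(k)}(t)=0$. The compensators of the large jumps cancel in $g$. Hence $g-w_j$ is a spline of degree $r$ on $I_j$, which has at most $L_j$ knots if $L_j<m$.

Consider the indices $j$ at which $L_j$ takes one of its values below $m$ for the first time. There are at most $m$ of them, and the last one is $T$. For each of them we construct a polynomial $P$ of degree at most $r$ with
$$\max_{G_j}|g-P|\lesssim\bar\rho u_j\delta_j^r,\qquad |P^{(k)}(t)|\lesssim\bar\rho H.\tag{9}$$
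At the first index we have $y_j=\kappa j$ and $j\le j^*$. Both samples produce the same data, so $|g|\le\bar\rho\eta_j$ on $G_j$. Thus we may take $P=0$.

Assume (9), and put $\varphi=g-w_j-P$ and $L=\max(L_j,1)$. Then $L\le r+1$, and Lemma 1 yields
$$|\varphi^{(i)}|\lesssim\bar\rho u_j\delta_j^{r-i}\quad\text{on }I_{j+1},\qquad 0\le i\le r+1-L.$$
If $j=T$ then $L=1$, and the case $i=k$ proves the lemma.

Otherwise let $j'$ be the next index, so that $u_{j'}=u_j(\delta_j/\delta_{j'})^{L-1}$. Define $\tilde P$ by adding to $P$ the Taylor polynomial of $\varphi$ at $t$ of degree $r-L$, which is zero if $L=r+1$. The second estimate in (9) persists. On $I_{j'}$ we get
$$|g-\tilde P|\lesssim\bar\rho u_j\delta_j^{L-1}\delta_{j'}^{r+1-L}+\bar\rho u_j\delta_{j'}^r\lesssim\bar\rho u_{j'}\delta_{j'}^r,$$
which completes the induction. ∎

Next we classify the outcomes of the recursion. Let $\tau\le T$ be the first index which maximizes $y_j-aj$, and let $\tau_L=\#\{j<\tau:L_j=L\}$ for $2\le L\le m$. With $y=y_\tau$ we have
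$$\tau=\sum_L\tau_L,\qquad y=\sum_L\tau_Lb_L,\qquad 2^y\le2^\kappa B/u.\tag{10}$$
The last estimate holds because $Q_{\tau-1}$ contains a jump if $\tau>0$.

List the points of $\Pi_1$ and $\Pi_2$ in $Q_0$ in such a way that, for every $j$, the points in $Q_j$ come first. If there are fewer than $m$ points, append dummy points attributed to $\Pi_1$. For $L\le m$ let $N_i(L)$ be the number of points of $\Pi_i$ among the first $L$. The functions $N_i$ are nondecreasing, and $N_1(L)+N_2(L)=L$. We call $(\tau_2,\dots,\tau_m,N_1,N_2)$ the *type* of the outcome. By (10) there are $O(\ell^{m-1})$ types.

A type determines $L_j$ and $Q_j$ for $j<\tau$. With these deterministic quantities, define the events
$$A_i=\{\Pi_i(Q_j)\ge N_i(L_j)\text{ for all }j<\tau\},\qquad i=1,2.$$
Both events occur whenever the outcome has this type. We claim that
$$\mathbb P(A_i)\lesssim p_i:=2^{-\sum_L\tau_L(1+\beta b_L)N_i(L)},\qquad\text{and}\qquad E(\rho_i^\theta1_{A_i})\lesssim p_i\quad\text{if }\kappa>r.\tag{11}$$

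To see this, assume $\tau>0$. For $1\le v\le N_i(L_0)$ let $j(v)$ be the last $j<\tau$ with $N_i(L_j)\ge v$. On $A_i$ there are distinct points of $\Pi_i$ in $Q_{j(1)},Q_{j(2)},\dots$. By (2), the intensity of $Q_j$ is at most
$$2\gamma_1\delta_ju_j^{-\beta}\lesssim 2^{-j-\beta y_j}\lesssim\prod_{j'\le j}2^{-(1+\beta b_{L_{j'}})}.$$
The product of the intensities of the sets $Q_{j(v)}$ is therefore $\lesssim p_i$.

Now apply the multivariate Mecke equation [6, Theorem 4.4]. It expresses the expectation of a sum over tuples of distinct points as an integral against the product intensity, with the tuple added to the process. Adding at most $m$ points changes $\rho$ by at most $m$. Hence (11) follows, with the help of Lemma 2.

The events $A_1$ and $A_2$ are dependent, so we shall bound their joint probability by a geometric mean of $p_1$ and $p_2$. The next lemma selects the weights. Let
$$\tilde\mu=\min_{J\in\mathbb N}\Big(\beta J+\frac{2a+J}{b_{2J}}\Big).\tag{12}$$
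For $\kappa=r$ no $J>r/2+1$ is a minimizer, and $\tilde\mu=\mu$.

**LEMMA 4.** *For every pair $(N_1,N_2)$ there is $\lambda\in[0,1]$ such that*
$$\vartheta_L:=(1+\beta b_L)\big(\lambda N_1(L)+(1-\lambda)N_2(L)\big)-\tilde\mu b_L+2a\ge0,\qquad 2\le L\le m,$$
*and such that the following holds. We have $0<\lambda<1$ unless $(m+1)/2$ is a minimizer in (12). If $\beta>0$ and the minimizer is unique, then at most one $\vartheta_L$ vanishes.*

*Proof.* For real $L\ge1$ put
$$\psi(L)=\frac{\tilde\mu b_L-2a}{1+\beta b_L},\qquad \chi(L)=\psi(L)-\frac L2 .$$
The function $\psi$ is concave and nondecreasing. On $[1,\kappa+1]$ it is strictly increasing, and strictly concave if $\beta>0$. By (12) we have $\chi(2J)\le0$, with equality exactly for the minimizers $J$. Writing $\lambda=1/2+c$ and $D=N_1-N_2$, we see that $\vartheta_L$ has the sign of $cD(L)-\chi(L)$.

If $\chi<0$ at all odd integers in $[3,m]$, then $c=0$ has all the required properties. Otherwise let $M$ be such an integer with $c_0=\chi(M)\ge0$. Since $D(M)$ is odd, we may assume by symmetry that $D(M)\ge1$. Then $D(L)\ge1-|L-M|$. Concavity and $\chi(M\pm1)\le0$ give
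$$\chi(L)\le c_0(1-|L-M|)\le c_0D(L),\qquad L=2,\dots,m.\tag{13}$$
Moreover, $c_0\le\psi(M+1)-M/2\le1/2$. Here $c_0=1/2$ forces $M\ge\kappa+1$, that is $M=m$, and it forces $(m+1)/2$ to be a minimizer. Thus $c=c_0$ gives the first two assertions.

Now let $\beta>0$, and let $J$ be the unique minimizer. Since $m-1<\kappa+1$, the function $\chi$ is not affine on any interval of length two in $[2,m]$. Hence the first inequality in (13) is strict for $|L-M|\ge2$. For $L=M\pm1$ it is strict unless $L=2J$.

If $c_0=1/2$ then $2J=m+1$, and equality can hold only at $M$. If $c_0<1/2$ we take $c$ slightly larger than $c_0$. This removes equality at $M$ and does no harm at $M\pm1$, where $D\ge0$. ∎

**PROPOSITION 1.** (a) *If $\kappa=r$ then $E(f^{(k)}(t)-S)^2\lesssim\ell^{r+2}h^{2a}u^{\min(2,\mu)}$.*

(b) *Suppose that $\kappa>r$ and $(m+1)/2$ is not a minimizer in (12), or that $\kappa<r$ and (2) also holds with an exponent smaller than $\beta$. Suppose further that $\tilde\mu>2$, or that $\tilde\mu<2$, $\beta>0$, and the minimizer is unique. Then*
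$$E(f^{(k)}(t)-S)^2\lesssim h^{2a}u^{\min(2,\tilde\mu)}.$$

*Proof.* By Lemma 3,
$$\Delta^2\lesssim u^2h^{2a}\sum_{\rm types}4^{y-a\tau}(\rho_1+\rho_2)^21_{A_1\cap A_2}.\tag{14}$$
For each type choose $\lambda$ by Lemma 4. It depends only on $(N_1,N_2)$, for which there are at most $2^m$ possibilities.

If $\kappa>r$ then $0<\lambda<1$. From $\rho_1+\rho_2\le2\rho_1\rho_2$, Hölder's inequality, and (11) we get
$$E\big((\rho_1+\rho_2)^21_{A_1\cap A_2}\big)\lesssim p_1^\lambda p_2^{1-\lambda}.$$
If $\kappa\le r$ we use $\mathbb P(A_1\cap A_2)\lesssim\min(p_1,p_2)\le p_1^\lambda p_2^{1-\lambda}$, and we bound $\rho_i$ by $\gamma\ell$ or $\gamma$ according to Lemma 2. Since $E\Delta^4\lesssim1$, the exceptional event contributes at most an arbitrarily high power of $u$ to $E\Delta^2$.

In view of (8), it remains to estimate
$$\Sigma=\sum_{\rm types}4^{y-a\tau}p_1^\lambda p_2^{1-\lambda}=\sum_{\rm types}2^{(2-\tilde\mu)y-\sum_L\tau_L\vartheta_L}.$$
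By (10), every term is $\lesssim\max(1,u^{\tilde\mu-2})$. For $\kappa=r$ there are $O(\ell^r)$ terms, which proves (a).

If $\tilde\mu>2$ then $\Sigma\lesssim1$, because $y\ge\sum_L\tau_L$. In the remaining case $\vartheta_L>0$ for all $L$ except possibly one. Sum first over the corresponding $\tau_L$, or over $\tau_2$ if there is no exception. By (10), the geometric sum of the factors $2^{(2-\tilde\mu)y}$ is $\lesssim u^{\tilde\mu-2}$. The sums over the other variables converge, and (b) follows. ∎

## 3. MINIMAL ERRORS AND STOPPING RULES

We now optimize over the sampling points. The first theorem concerns a fixed number of observations.

**THEOREM 1.** *Assume (2) and (3), and define $\mu$ and $\alpha$ by (4) and (5). There is $c>0$ such that, as $n\to\infty$,*
$$q^\alpha\lesssim e^{\rm ad}(n)\le e^{\rm non}(n)\lesssim q^\alpha(\ln n)^c .$$
*Moreover, both minimal errors are of the exact order*

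(i) *$q^\alpha$, if $\mu>2$;*

(ii) *$q^\alpha$, if $\mu<2$ and (4) has a unique minimizer $J$, with $2J\le r+1$ and $(\beta,2J)\ne(0,r)$;*

(iii) *$(q\sqrt{\ln n})^\alpha$, if $\mu<2$ and (4) has a unique minimizer $J$, with $2J=r+2$.*

The numbers $2,\mu_1,\mu_2,\dots$ are affine functions of $\beta$ with different slopes. For given $r$ and $k$, the cases (i)–(iii) therefore cover all but finitely many $\beta$.

*Proof.* We start with the lower bounds. Fix a method, possibly with a stopping rule. For a function $g$ let $R(g)$ be the mean square error and $\operatorname{card}(g)$ the expected number of observations, both with respect to the noise. If $\operatorname{card}(g)<\infty$ then
$$R(g)+W\,R(\tilde g)\ge\tfrac14\big(g^{(k)}(t)-\tilde g^{(k)}(t)\big)^2,\qquad W=\exp\big(2+\operatorname{card}(g)\|g-\tilde g\|_\infty^2/\sigma^2\big).\tag{15}$$

Indeed, let $Z$ be the likelihood ratio of the data for $g$ against $\tilde g$. Under $g$, optional stopping gives $E\ln Z\le\operatorname{card}(g)\|g-\tilde g\|_\infty^2/(2\sigma^2)$, and $E(\ln Z)_-\le EZ^{-1}\le1$. Thus $E(\ln Z)_+\le\frac12\ln W$, and $Z\le W$ with probability at least $1/2$. The sum of the two squared errors is always at least $\frac12(g^{(k)}(t)-\tilde g^{(k)}(t))^2$. Integration over $\{Z\le W\}$ yields (15).

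Put $u=q^{1/(1+r\beta)}$ and define $h$ by (6), so that $uh^r\asymp q$. Let $\Lambda_1=\gamma\,ds\,dx$ on $[0,1]\times(0,x_0)$. Let $\Lambda_2=\gamma(hu)^{-1}ds\,dx$ on $I_0\times(u,4u)$ if $\beta>0$, and $\Lambda_2=0$ otherwise. By (3), the intensity of $\Pi$ dominates $\Lambda=\Lambda_1+\Lambda_2$ if $\gamma$ is small. Hence $f$ is distributed as
$$f_z=f_0+\frac1{r!}\sum_{(s,x)\in z}x\,(\cdot-s)_+^r ,$$
where $z$ is a Poisson process with intensity $\Lambda$ and $f_0$ is independent of $z$. We condition on $f_0$. Since $\Lambda$ has bounded mass, for every fixed $i$
$$E(R(f)\mid f_0)\gtrsim\int R(f_z)\,\Lambda^{\otimes i}(dz).\tag{16}$$
We shall construct maps $z\mapsto\tilde z$ and integrate (15) with $g=f_z$ and $\tilde g=f_{\tilde z}$.

*Localization.* Suppose that a modification of $z$ changes $f_z$ by a function which vanishes to the left of $I_0$, is $O(uh^r)$ on $I_0$, and equals a polynomial $P$ to the right of $t+h/2$. Suppose also that $\max_{I_0}|P|$ is at most a sufficiently small multiple of $uh^r$. If $\beta=0$ then $h$ is constant, and the change is $O(q)$ on $[0,1]$.

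If $\beta>0$ we add $r+1$ auxiliary points $(t+h\zeta_j,x_j)$ to $z$. Here $x_j\in(2u,3u)$, and the $\zeta_j$ range over fixed disjoint compact intervals in $(1/2,1)$. These configurations have $\Lambda_2^{\otimes(r+1)}$-measure of order one. There are unique numbers $c_j$ with
$$\sum_jc_j(\cdot-t-h\zeta_j)^r/r!=-P,$$
and they satisfy $|c_j|<u$. In $\tilde z$ we replace $x_j$ by $x_j+c_j$. For fixed values of the other coordinates this is a translation. Now $f_{\tilde z}-f_z$ vanishes outside $I_0$, is $O(q)$ everywhere, and is unaffected near $t$.

*One small change.* Take one point $(s,x)$ with $t-h<s<t-h/2$, where $x\in(2u,3u)$ if $\beta>0$ and $x\in(0,x_0/2)$ if $\beta=0$. Replace $x$ by $x+\epsilon u$ with a small constant $\epsilon>0$, and localize. The configurations have measure of order one, and the image of this measure is $\lesssim\Lambda^{\otimes i}$, where $i$ is the number of points. The $k$th derivative at $t$ changes by $\gtrsim uh^a$. For methods with $n$ observations $W$ is bounded, so (15) and (16) give
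$$e^{\rm ad}(n)^2\gtrsim h^{2a}u^2.\tag{17}$$

*A cluster of $J$ jumps.* Let $\Omega_J$ be the set of all $\omega=(\xi_j,x_j)_{j\le J}$ with $\xi_1<\dots<\xi_J$, $x_j>0$, and $\sum_jx_j<x_0$. The moments $\sum_jx_j\xi_j^i$, $0\le i\le 2J-1$, are local coordinates on $\Omega_J$. Indeed, their Jacobian determinant is $\pm\prod_j x_j$ times a confluent Vandermonde determinant.

Shifting the last moment by a small fixed amount defines a diffeomorphism $\omega\mapsto\tilde\omega$ on a small closed ball $U$. The spline
$$\varphi_\omega(v)=\sum_j\tilde x_j(v-\tilde\xi_j)_+^r-\sum_jx_j(v-\xi_j)_+^r$$
vanishes to the left of its knots, but not identically. After shrinking $U$, there is thus a point $v_0$, away from the knots, with $|\varphi_\omega^{(k)}(v_0)|\gtrsim1$ on $U$. To the right of its knots, $\varphi_\omega$ is a polynomial of degree at most $r-d_J$.

Place jumps of size $x_j$ at $t+\delta(\xi_j-v_0)$, where $\delta=\epsilon hu^{1/d_J}$. For $\omega\in U$ these configurations have $\Lambda_1^{\otimes J}$-measure of order $\delta^J$, and the image of this measure is $\lesssim\Lambda_1^{\otimes J}$. Passing to $\tilde\omega$ changes $f_z(s)$ by $\delta^r\varphi_\omega(v_0+(s-t)/\delta)/r!$. On $I_0$, this function and its last polynomial piece are
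$$\lesssim\delta^{d_J}h^{r-d_J}=\epsilon^{d_J}uh^r,$$
so we can localize if $\epsilon$ is small. The $k$th derivative at $t$ changes by $\gtrsim\delta^a$. Hence
$$e^{\rm ad}(n)^2\gtrsim\delta^{2a+J}\asymp h^{2a}u^{\mu_J}.$$
Together with (17) this gives $e^{\rm ad}(n)^2\gtrsim h^{2a}u^{\min(2,\mu)}\asymp q^{2\alpha}$.

*The logarithm in* (iii). Observe that
$$\alpha=(a+J/2)/r\qquad\text{if }\mu=\mu_J<2\text{ and }d_J=r.\tag{18}$$
Let $2J=r+2$. This time let $\tilde\omega\in\Omega_{J-1}$ be the Gauss quadrature rule with $J-1$ nodes for the measure with masses $x_j$ at $\xi_j$. It has the same moments up to order $2J-3=r-1$. In moment coordinates $\omega\mapsto\tilde\omega$ is a projection. It therefore maps Lebesgue measure on a small ball $U$ to a measure with bounded density.

Define $\varphi_\omega$, $v_0$, and the configurations as before, but without auxiliary points and with $\delta^r=\epsilon q\sqrt{\ln n}$. They have measure of order $\delta^J$, and the image of this measure is now $\lesssim\delta\,\Lambda_1^{\otimes(J-1)}$. Since $\varphi_\omega$ is constant to the right of its knots, $\|f_z-f_{\tilde z}\|_\infty\lesssim\delta^r$. Thus $W\le e^2n^{\gamma\epsilon^2}\le1/\delta$ for small $\epsilon$ and large $n$. From (15), (16), and (18) we obtain
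$$e^{\rm ad}(n)^2\gtrsim\delta^{2a+J}\asymp(q\sqrt{\ln n})^{2\alpha}.$$

We come to the upper bounds. In each case we choose $u$ such that the design of Section 2 uses at most $n$ observations and the quantity (7) is of order $n$. Then $\ell\asymp\ln n$. The general bound follows from Proposition 1(a).

After a sufficiently small change of $\kappa=r$ and of $\beta$, every minimizer in (12) is one of the original minimizers in (4). A strict inequality between the minimum and $2$ persists as well. In particular, $(m+1)/2=(r+3)/2$ is not a minimizer if $\kappa$ is slightly larger than $r$.

In case (i), and in case (ii) with $\beta>0$, take such a $\kappa$. Then $\min(2,\tilde\mu)=\min(2,\mu)$, and Proposition 1(b) gives the squared error $O(q^{2\alpha})$.

In case (ii) with $\beta=0$, the numbers $\mu_J$ decrease strictly as long as $2J\le r+1$. Since $2J\ne r$, the minimizer satisfies $2J=r+1$. We replace $\beta$ by a small positive number, which leaves $\alpha$ unchanged by (18), and apply the previous argument.

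In case (iii) we have $r\ge2$. Increase $\beta$ slightly and take $\kappa$ slightly smaller than $r$. By Proposition 1(b), (7), and (18), the squared error is
$$\lesssim h^{2a}u^{\tilde\mu}\asymp u^{(2a+J)(\beta+1/\kappa)}\asymp(\ln n/n)^{\alpha}.\qquad∎$$

The clusters which dominate the error for $\mu<2$ are rare, and the data indicate their presence. The second theorem shows that a stopping rule can exploit this.

**THEOREM 2.** *Assume (2) and (3). If $\mu\ge2$ then $e^{\rm var}(n)\gtrsim q^\alpha$. If $\mu<2$ then $e^{\rm var}(n)\lesssim q^{\alpha'}$ for some $\alpha'>\alpha$.*

*Proof.* Suppose that $E\operatorname{card}(f)\le n$. With probability at least $1/2$ we have $E(\operatorname{card}(f)\mid f_0)\le2n$. The configurations used for (17) have measure of order one, and (16) also holds with $\operatorname{card}$ in place of $R$. For such $f_0$ we thus have $\operatorname{card}(f_z)\lesssim n$ on a subset of at least half their measure. There $W$ is bounded. Hence (17) extends to $e^{\rm var}(n)$, which proves the first statement.

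Let $\mu<2$. Take the design of Section 2 with $\kappa=r$, using at most $n/2$ observations and with (7) of order $n$. Put $\epsilon=\frac12\min(2-\mu,1/r)$. Let $F$ be the event that
$$\mathbb P(A_1\mid Y)>\gamma\ell^ru^{-\epsilon}p_1\quad\text{for some type}.$$
It depends only on $Y$. By (11) and Markov's inequality, $\mathbb P(F)\le u^\epsilon$ if $\gamma$ is large.

If $F$ does not occur we return $S$. Otherwise we apply the method from Theorem 1 to $\lfloor nu^{-\epsilon}/2\rfloor$ new observations. The expected number of observations is at most $n$, and the second stage contributes $\lesssim q^{2\alpha}u^{\alpha\epsilon}(\ln n)^{2c}$ to the squared error.

The events $A_1$ and $A_2$ are conditionally independent given $Y$. Therefore
$$\mathbb P(A_1\cap A_2\cap F^c)\lesssim\ell^ru^{-\epsilon}p_1p_2 .$$
The function $\psi$ from the proof of Lemma 4 satisfies $\psi(L)\le\lceil L/2\rceil\le L-1$ for integers $L\ge2$. Using $N_1(L)+N_2(L)=L$, $\tau\ge y/r$, and (10), we get
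$$4^{y-a\tau}p_1p_2=2^{(2-\mu)y-\sum_L\tau_L(1+\beta b_L)(L-\psi(L))}\le2^{(2-\mu-1/r)y}\lesssim u^{\mu-2+2\epsilon}.$$
By (8), (14), and Lemma 2, the first stage contributes $\lesssim\ell^{2r+2}h^{2a}u^{\mu+\epsilon}$. Since $u^{1+r\beta}\asymp q\ln n$, both contributions are smaller than $q^{2\alpha}$ by a positive power of $q$. ∎

**EXAMPLE 1.** For $2J+1\le r$ we have
$$\mu_{J+1}-\mu_J=\beta-\frac{4a+1}{4J^2-1}.$$
Let $k=r$ be odd. Then the formula for $\alpha$ changes at $\beta=1$ and at the points $\beta=1/(4J^2-1)$ with $1\le J\le(r-1)/2$. For $k=r=5$ linear methods have the exponent $1/11$, whereas (5) gives the following.

| Range of $\beta$ | Dominating cluster | $\alpha$ |
|---|---|---|
| $1<\beta<2$ | none | $1/(1+5\beta)$ |
| $1/3<\beta<1$ | one jump | $(1+\beta)/(2+10\beta)$ |
| $1/15<\beta<1/3$ | two jumps | $(1+3\beta)/(3+15\beta)$ |
| $0\le\beta<1/15$ | three jumps | $3/10$ |

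**EXAMPLE 2.** Let $\beta=0$. Every sample function depends on finitely many parameters, so one might expect errors of order $n^{-1/2}$. However, (4) shows that
$$\alpha=1\quad\text{if and only if}\quad 2k\le\lfloor r/2\rfloor+1 .$$
If this inequality is strict, the order is exactly $n^{-1/2}$. Thus only about the first quarter of the derivatives of such a random spline can be recovered with the parametric exponent.

For cubic splines the minimal errors are of order $n^{-1/3}$ for $k=2$ and $n^{-1/6}$ for $k=3$. The corresponding linear orders are $n^{-3/14}$ and $n^{-1/14}$. Case (iii) occurs for $r=4$ and $k=3$, where the order is $(\ln n/n)^{5/16}$.

*Remark 1.* Linear methods are never of optimal order if $k\ge1$. Indeed,
$$\alpha\ge\min\Big(1-\frac{k\beta}{1+r\beta},\ \frac{a+1/2}{r}\Big)>\frac{a+1/2}{r+1/2}=1-\frac k{r+1/2}.$$
As $\beta\to2$, the exponent $\alpha$ tends to the exponent in (1).

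*Remark 2.* The upper bounds do not use (3), and they need only $O(\ln n)$ distinct sampling points. The methods depend on $\nu$ and $\sigma$. We make no claim about the cost of computing the conditional mean.

*Remark 3.* We have not determined the logarithmic factors for the exceptional values of $\beta$, nor the exact exponent of $e^{\rm var}(n)$ for $\mu<2$. Lemma 1 needs data on both sides of $t$. The endpoint $t=1$ and the recovery of $f^{(k)}$ in the $L_2$-norm are not covered by our theorems.
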